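# Reweighted gold-standard inference after exploring parametric or kernel synthetic data

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of synthetic data commonly choose an analysis by exploring the synthetic records and then have it run on the original sample. Because the synthetic records were made from that sample, the coverage of this gold-standard analysis can tend to zero, even when the synthesis model is correct. We show how to repair it without holding out records and without knowing how the analysis was chosen. Each original record is weighted by the ratio of the likelihoods of the release without and with that record. For $n$ independent and identically distributed records and analyses based on bounded functions, the resulting intervals are asymptotically valid given the release and have length at most $n^{-1/2+o(1)}$, provided that the synthesis satisfies a stability condition. We prove this condition for every fixed-kernel synthesizer releasing $o(n\log n)$ records, with no assumption on the population. We also prove it for smooth, possibly misspecified, models with concave log-likelihood, under score conditions that allow $o(n\log n)$ parameters when $n$ records are released. In both cases there are examples at a constant multiple of $n\log n$ where no method gives informative intervals. For regular exponential families with at most $n^{1-a}$ parameters, $a>0$, the confidence limits are locally efficient among conditionally valid ones.

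## 1 Introduction

Agencies that cannot release confidential records often supply synthetic records instead. A researcher explores these, settles on an analysis, and submits the code to be run on the original data. Snoke et al. (2018) call this last step the *gold-standard analysis*. Their general and specific utility measures were developed for this arrangement, and the verification servers of Reiter, Oganian and Karr (2009) support a related one.

The arrangement is attractive because the published result comes from real data. That does not make the result valid. The synthesizer reproduces chance features of the original sample, the researcher may select an analysis because of those features, and the original sample will then confirm them. Agreement between the two analyses cannot reveal this. Correction is difficult because the exploration is informal, the synthesis model is usually wrong, and it may have a great many parameters.

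In this paper we give a correction that needs only the original data and the likelihood of the release, which the agency can calculate for the synthesizers considered here. We assume simple random sampling and bounded analysis functions, and place no restriction on how the analysis is selected from the release. There are three main results.

1. Weighting each record by a leave-one-out likelihood ratio gives an estimating equation that is exactly unbiased given the release. Under a stability condition it also gives asymptotically valid intervals (Theorems 1 and 2).
2. Stability holds for fixed-kernel synthesis of $o(n\log n)$ records. Under regularity conditions it holds for parametric synthesis of $n$ records with $o(n\log n)$ parameters (Theorem 3). Neither order can be improved in general, by any method (Theorem 5).
3. For regular exponential families with at most $n^{1-a}$ parameters, we find the variance cost of the correction and show that no conditionally valid method has a lower cost, in the local asymptotic sense (Theorem 4).

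Section 2 introduces the notation and shows how the usual analysis fails. Section 3 reviews earlier work. Section 4 presents the correction, and Section 5 gives synthesis methods to which it applies. Section 6 covers its cost and limits, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Brief Review of Synthesis and Gold-Standard Analysis

### 2.1 Data synthesis

The original records $X=(X_1,\dots,X_n)$ are independent draws from a population $P$, which may change with $n$. We write $Ph$ for the population mean of a function $h$. The release $Y$ has a known density $q(y\mid X)$, defined for inputs of any size with respect to a common measure. When $Y$ consists of synthetic records, $m$ is their total number over all synthetic datasets.

For a set $D$ of indices, $X_{-D}$ is the original data with those records deleted. We assume throughout that adding a record cannot make a possible release impossible:
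$$q(y\mid x_{-i})>0\quad\Longrightarrow\quad q(y\mid x)>0.\tag{1}$$
All the methods in Section 5 satisfy (1).

Vector norms are Euclidean. The norm $\|\cdot\|$ of a matrix or multilinear form is its largest absolute value on unit vectors, and $\Phi$ is the standard Normal distribution function.

### 2.2 The gold-standard analysis

An *analyst* is any measurable rule that maps $Y$ to a function $h=h_Y$ with values in $[0,1]$. The target is $Q=Ph$. The rule may use knowledge of $P$, and it may use independent randomness, on which we condition. The agency sees $h$ but not the rule. Any other fixed bounded range can be handled by rescaling.

The usual gold-standard estimate is the sample mean $\bar h$. To see how it fails, let $P=N(0,I_k)$ and release $m=n$ records from the fitted model $N(\bar X,I_k)$. Suppose that the analyst notices the direction of the synthetic mean and takes $h(x)=1\{x'\bar Y>0\}$, so that $Q=1/2$. Normal conditioning gives
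$$E(X_i\mid Y)=\bar Y/2,\qquad \operatorname{Cov}(X_i,X_j\mid Y)=\{1_{i=j}-1/(2n)\}I_k .$$
Thus $E(\bar h\mid Y)\ge\Phi(|\bar Y|/2)$. The indicators $h(X_i)$ are negatively correlated given $Y$, so $\operatorname{Var}(\bar h\mid Y)\le1/(4n)$. Since $n|\bar Y|^2/2\sim\chi^2_k$, the bias is about $\sqrt{k/\pi}$ standard errors when $1\ll k\ll n$. By Chebyshev's inequality, the coverage of the usual interval tends to zero as $k,n\to\infty$. The synthesis model in this example is correct.

## 3 Earlier Methods for Inference after Selection

Sample splitting is valid under any selection rule, but requires records that the synthesizer never used. Simultaneous inference (Berk et al., 2013) requires a family of analyses specified in advance.

Conditional selective inference (Fithian, Sun and Taylor, 2014) was extended to randomized selection by Tian and Taylor (2018). Rasines and Young (2023), Leiner et al. (2025) and Dharamshi et al. (2025) divide the information in a dataset between selection and inference. The idea of conditioning on a randomized release comes from this literature. Apart from splitting, its exact constructions use a specified family for the data. The central limit theorems of Tian and Taylor and of Rasines and Young concern prescribed linear statistics, with restrictions on their dimension or on the selection events. In our setting the population has no specified family, the synthesizer supplies the randomization, and the analysis can be any bounded function.

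An $\epsilon$-differentially private release limits selection bias to order $\epsilon$ (Dwork et al., 2015a; Bassily et al., 2016). This bound is negligible beside a standard error only when $\epsilon=o(n^{-1/2})$. Tan and Zrnic (2026) study a different problem, where real data for the current task are unavailable.

Our weights have several relatives. They resemble importance weights for cross-validation (Gelfand, Dey and Chang, 1992), and for the bootstrap with distinct records they give out-of-bag estimation (Breiman, 1996). Theorem 1 is a form of the Georgii–Nguyen–Zessin identity (Nguyen and Zessin, 1979). That identity underlies residuals for spatial point processes and their variance formulae (Stoyan and Grabarnik, 1991; Baddeley, Møller and Pakes, 2008). We apply it to the law of the original data given the release, where it removes the unknown population. To our knowledge, the resulting coverage, efficiency and threshold theorems are new.

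## 4 Gold-Standard Inference for Synthetic Data

Define the deletion weights
$$w_D=\frac{q(Y\mid X_{-D})}{q(Y\mid X)},$$
written $w_i$ and $w_{ij}$ for one and two records. For $u\in\mathbb R^n$ put
$$S(u)=\sum_i w_iu_i,\qquad V(u)=\sum_iw_i^2u_i^2+\sum_{i\ne j}(w_iw_j-w_{ij})u_iu_j .$$
Fix a constant $v_0>0$, which may be arbitrarily small and serves as a floor for the variance estimate.

**Algorithm 1: Reweighted gold-standard analysis**

1. Evaluate the likelihood of the existing release with each record, and each pair of records, deleted. This gives $w_i$ and $w_{ij}$.
2. For a submitted analysis $h$, calculate $\hat Q=\sum_iw_ih(X_i)/\sum_iw_i$.
3. Calculate $\hat V=V(\hat u)$, where $\hat u_i=h(X_i)-\hat Q$.
4. Report $\hat Q\pm z\,\mathrm{se}$, where $z$ is a Normal quantile and $\mathrm{se}=\{\max(\hat V,nv_0)\}^{1/2}/\sum_iw_i$.

Step 1 is done once for all analyses. If all the weights vanish, the output may be defined arbitrarily.

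In the example of Section 2.2,
$$\log w_i=-\frac{m}{n-1}(X_i-\bar X)'(\bar Y-\bar X)-\frac{m|X_i-\bar X|^2}{2(n-1)^2}.$$
For fixed $k$ and $m=n$, linearizing the weighted mean gives $2\bar X-\bar Y$, the estimate used in Gaussian data fission.

### 4.1 Exact results

Let $\Pr_{-D}$ and $E_{-D}$ refer to the experiment in which $X\sim P^n$ but $Y$ is synthesized from $X_{-D}$.

**Theorem 1.** *Assume (1), and let $u_i=h(X_i)-Q$. For every population and every analyst,*
$$E\{S(u)\mid Y\}=0,\qquad E\{S(u)^2-V(u)\mid Y\}=0 .$$

*Proof.* By (1), for every bounded $F$,
$$E\{w_DF(X,Y)\}=E_{-D}F(X,Y).\tag{2}$$
Under $\Pr_{-D}$ the records in $D$ are independent draws from $P$, given $(X_{-D},Y)$. Hence $w_iu_i$ and, for $i\neq j$, $w_{ij}u_iu_j$ are orthogonal to every bounded function of $Y$. Sum these identities, noting that $S^2-V=\sum_{i\ne j}w_{ij}u_iu_j$. ∎

### 4.2 Theoretical results: coverage

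Given $Y$, the records are dependent, and each weight depends on all of them. We therefore need a condition limiting the influence of one record.

When $w_i>0$, let $S^{(i)}$ and $V^{(i)}$ be $S$ and $V$ calculated with $X_{-i}$ as the original data, keeping the same $Y$ and the same $u_j$. Set them to zero when $w_i=0$. Then
$$V=\sum_iw_iu_i\,(S-S^{(i)}).\tag{3}$$

**Definition.** A synthesis is *stable* at $P$ if there are numbers $\Lambda=n^{o(1)}$ and events $\mathcal E$ with the following properties. The probabilities $\Pr(\mathcal E^c)$ and $\Pr_{-i}(\mathcal E^c)$ are at most $\Lambda/n$ for all $i$. On $\mathcal E$,
$$\max_iw_i\le\Lambda,\qquad \sum_iw_i\ge n/\Lambda,\tag{4}$$
$$\sum_{i:w_i>0}\big\{(S-S^{(i)})^2+(V-V^{(i)})^2\big\}\le\Lambda n\quad\text{for all }u\in[-1,1]^n.\tag{5}$$

The definition does not involve the analyst.

**Theorem 2.** *Suppose that the synthesis is stable at $P$. Fix $z>0$, and put $\alpha=1-\Phi(z)$ and $W=(\hat Q-Q)/\mathrm{se}$. Uniformly over all analysts,*
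$$E\{\Pr(W>z\mid Y)-\alpha\}_+\le n^{-1/9+o(1)},\tag{6}$$
$$E\,|\Pr(W>z\mid Y)-\alpha|\le n^{-1/9+o(1)}+2\Pr(\hat V<nv_0).\tag{7}$$
*The same bounds hold for $-W$. On $\mathcal E$ we have $\mathrm{se}\le n^{-1/2+o(1)}$.*

The interval thus has conditional coverage at least $1-2\alpha-o_P(1)$. Its coverage is asymptotically exact when the probability of using the floor tends to zero. The guarantee also holds if the analyst submits a request only when the synthetic results look promising, provided that this has probability bounded away from zero. We have not optimized the exponent $1/9$.

### 4.3 Regression coefficients

Suppose that the analyst chooses an estimating function $\eta(x,\beta)$ of fixed dimension, and let $\beta_0$ solve $P\eta(\cdot,\beta_0)=0$. Assume, uniformly over the possible choices, that $\eta$ and its first two derivatives in $\beta$ are bounded within a fixed distance of $\beta_0$, and that $H=P\partial_\beta\eta(\cdot,\beta_0)$ has a bounded inverse. Nondegenerate linear and logistic regressions on bounded variables are examples. The regression model need not be correct.

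**Corollary 1.** *Under these assumptions and stable synthesis, with probability tending to one the equation $\sum_iw_i\eta(X_i,\beta)=0$ has a unique root $\hat\beta$ in a small fixed ball about $\beta_0$. Let $\hat H$ be the weighted mean of $\partial_\beta\eta(X_i,\hat\beta)$. For any coordinate of $\hat\beta$, calculate $\mathrm{se}$ with $\hat u_i$ equal to that coordinate of $\hat H^{-1}\eta(X_i,\hat\beta)$. Then (6) holds for both tails with right side $o(1)$.*

## 5 Stable Synthesis Methods

We consider three types of synthesis.

*Kernel synthesis.* Each synthetic record is made by choosing a donor $X_i$ uniformly at random and drawing from a density $\kappa(\cdot\mid X_i)$. The kernel may depend on $n$ but is not fitted to the data. Examples are kernel density estimates, histograms, and resampling from a saturated contingency table, however sparse.

*Parametric synthesis.* The records are drawn independently from $f(\cdot\mid\hat\theta)$, where $l(y,\theta)=\log f(y\mid\theta)$ is finite, smooth and concave in $\theta$ on an open convex subset of $\mathbb R^k$. The estimate $\hat\theta$ maximizes the likelihood, with a fixed default if there is no unique maximum. Write $\psi_i=\nabla l(X_i,\hat\theta)$. We require that, with probability $1-O(1/n)$, the maximum exists and the following hold in some affine coordinates for $\theta$. The coordinates may depend on $X$, and $K$ is a constant.

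- **(A1)** $\|\nabla^rl(x,\theta)\|\le K$ for all $x$, $2\le r\le7$ and $|\theta-\hat\theta|\le1/K$. Also, $-n^{-1}\sum_i\nabla^2l(X_i,\hat\theta)\succeq I/K$.
- **(A2)** $\|n^{-1}\sum_i\psi_i\psi_i'\|\le n^{o(1)}$.
- **(A3)** $\varepsilon^2:=m\max_i|\psi_i|^2/n^2=o(\log n)$.

These conditions concern the fitted model and the observed scores. They do not require $P$ to belong to the model. When $|\psi_i|^2$ is of order $k$ and $m=n$, (A3) says that $k=o(n\log n)$.

*Synthesis from noisy sums.* The agency calculates $Y_t=\sum_i\phi_t(X_i)+\zeta_t$ for $t=1,\dots,T$. The $\zeta_t$ are independent standard Normal vectors, and $\phi_t$ may depend on earlier outputs. The synthetic data are then produced from $Y$ alone. Training a generator by full-batch noisy gradient descent has this form.

**Theorem 3.** *The following are stable.*

*(a) Kernel synthesis with $m=o(n\log n)$, for every kernel and every population.*

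*(b) Parametric synthesis satisfying (A1)–(A3), with $k,m\le n^{1+o(1)}$.*

*(c) Synthesis from noisy sums, if $\sum_t|\phi_t(x)|^2\le\varepsilon^2=o(\log n)$ for every $x$ and every history, and the matrix with entries $\sum_t\phi_t(X_i)'\phi_t(X_j)$ has norm at most $n^{o(1)}$ with probability $1-O(n^{-3})$.*

Part (b) includes any fixed sequence of logistic or multinomial regressions on categorical variables whose population likelihood has a nondegenerate maximum. It also includes the multivariate Normal synthesis used in the simulations of Snoke et al. (2018), now with a growing number of variables.

**Corollary 2.** *Let $m=n$ records be drawn from the $p$-variate Normal distribution with the sample mean and covariance, where $p^2=o(n\log n)$. Suppose that a population record $x$, standardized to mean zero and identity covariance, satisfies*
$$\operatorname{Var}(x'\Theta x)\le C\operatorname{tr}\Theta^2\ \text{ for all symmetric }\Theta,\qquad \Pr\{|x|^2>C(p+\log n)\}=O(n^{-2}).$$
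*Then the synthesis is stable.*

These assumptions hold, for example, when $x$ has independent, uniformly sub-Gaussian components.

## 6 The Cost and Limits of Correction

### 6.1 Efficiency

Consider an exponential family $l(y,\theta)=\theta'\phi(y)-A(\theta)$. Choose coordinates in which the member closest to $P$ is $\theta=0$, with $P\phi=\nabla A(0)=0$ and $\nabla^2A(0)=I$. We assume the following.

- **(E)** The derivatives of $A$ of orders 2 to 7 have norm at most $K$ on $|\theta|\le1/K$, and $P\exp(|d'\phi|/K)\le2$ for all unit vectors $d$. Also, $k\le n^{1-a}$ for some $a>0$, and $m/n\to\lambda\in(0,\infty)$.

Call an upper confidence limit $U$ *conditionally valid* at a population $P'$ if $E\{\Pr(U<P'h\mid Y)-\alpha\}_+\to0$ under $P'$. As before, $\alpha=1-\Phi(z)$.

**Theorem 4.** *Under (E) the synthesis is stable, and the following hold.*

*(a) For every analyst, $n^{-1}\sum_iw_i\to1$ in probability and*
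$$\hat V/n=\hat\sigma^2+\lambda|\hat c|^2+o_P(1),$$
*where $\hat\sigma^2$ is the sample variance of $h$ and $\hat c$ is its sample covariance with $\phi$. If all the analyst's choices have $\operatorname{Var}_Ph\ge2v_0$, the conditional coverage is asymptotically exact.*

*(b) Let $h$ be nonrandom, with $\operatorname{Var}_Ph\ge2v_0$. Put*
$$c=\operatorname{Cov}_P(\phi,h),\qquad\sigma^2=\operatorname{Var}_Ph+\lambda|c|^2,\qquad g=h-Q+\lambda c'\phi,$$
*and define $dP_t\propto e^{tg/\sqrt n}dP$. If $U$ is conditionally valid at $P_t$ for every $t>0$, then under $P$,*
$$\limsup_n\Pr\big(U<Q+d\sigma/\sqrt n\big)\le\Phi(d-z)\qquad\text{for every }d>0 .$$
*The limit $\hat Q+z\,\mathrm{se}$ is conditionally valid at every $P_t$ and attains this bound.*

The same holds for lower limits, by symmetry. If the synthesis model is correct, the variance is multiplied by $1+\lambda R^2$, where $R^2$ is the squared multiple correlation of $h$ with the sufficient statistics. One synthetic dataset of the original size therefore widens an interval by an asymptotic factor of at most $\sqrt2$. Snoke et al. (2018) found that analyses built into the synthesis model can have misleadingly high specific utility. These are also the analyses that need the most widening.

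### 6.2 When no correction is possible

A *method* here is any rule that uses $X$, $Y$, the function $h$ and knowledge of the synthesizer.

**Theorem 5.** *(a) Let $k=\lceil64n\log n\rceil$, and consider populations on $\{-1,1\}^k$ with $\|Pxx'\|\le2$. Let the release be either $m\ge2n\log n$ records resampled from $X$, or $n$ records from $N(\bar X,I_k)$. Suppose that a method gives intervals with unconditional coverage at least $1-\alpha$ for all these populations and all analysts. Then, for some population and analyst, its interval has length at least $1-2n^{-2}$ with probability at least $1-2\alpha-o(1)$.*

*(b) For each fixed $\epsilon>0$ there are $\epsilon$-differentially private releases after which no method estimates $Q$ consistently, uniformly over populations and analysts.*

The Normal release in (a) satisfies (A1) and (A2), by (12) below, and has $\varepsilon^2=O(\log n)$. The orders in Theorem 3(a) and (b) are therefore the best possible. Part (b) shows that bounding the effect of each record on the likelihood is not enough by itself.

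## 7 Conclusions

Running the final analysis on the original data does not remove the bias caused by exploring a synthetic version. For the synthesizers in Theorem 3, one set of weights restores asymptotic validity for bounded analyses, however they were selected. Since no records need to be reserved, the correction can be applied to files that have already been released. We recommend that agencies retain what is needed to evaluate the likelihood of each release.

We have not proved stability for trees grown on the original data or for partial synthesis. The results also assume that the analysis is chosen from the release, without feedback from earlier gold-standard results. The coverage statements are asymptotic, and their accuracy at moderate sample sizes remains to be studied.

## 8 Appendix I: Validity

In the proofs, $\Lambda$ denotes a deterministic sequence of order $n^{o(1)}$ that may change from line to line. It never depends on the analyst. We take $n$ sufficiently large.

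### 8.1 Proof of Theorem 2

Take $u_i=h(X_i)-Q$, and put
$$s=S/\sqrt n,\quad v=V/n,\quad s_i=S^{(i)}/\sqrt n,\quad v_i=V^{(i)}/n,\quad\hat v=\hat V/n .$$
On $\mathcal E$, equations (3)–(5) give $|V(u)|\le\Lambda n$ throughout $[-1,1]^n$. This proves the bound on $\mathrm{se}$. Since $V$ is a quadratic form and $\hat u-u=(Q-\hat Q)\mathbf 1$, polarization gives
$$|\hat v-v|\le\Lambda|\hat Q-Q|\le\Lambda|s|/\sqrt n .\tag{8}$$
Note also that $W=s/\sqrt{\max(\hat v,v_0)}$.

*Step 1: a conditional Stein identity.* Let $G(s,v)$ and its derivatives up to order two be bounded by $L$, and let $|b(Y)|\le1$. The pair $(s_i,v_i)$ is a function of $(X_{-i},Y)$, so (2) gives
$$E\{b\,w_iu_iG(s_i,v_i)\}=0 .$$
The contribution of $\mathcal E^c$ to this expectation is at most $L\Pr_{-i}(\mathcal E^c)$ in absolute value. Summing over $i$,
$$E\{b1_{\mathcal E}\,sG(s,v)\}=n^{-1/2}\sum_iE\big[b1_{\mathcal E}\,w_iu_i\{G(s,v)-G(s_i,v_i)\}\big]+O(L\Lambda/\sqrt n).$$
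Expand each difference about $(s,v)$. By (3), the terms in $\partial_sG$ sum to $v\,\partial_sG$. By (5), the sums over $w_i>0$ satisfy $\sum(v-v_i)^2\le\Lambda/n$ and $\sum(s-s_i)^2\le\Lambda$. The terms in $\partial_vG$ and the second-order remainders therefore contribute $O(L\Lambda/\sqrt n)$. Taking the supremum over $b$ gives
$$E\,\big|E\{1_{\mathcal E}(v\,\partial_sG-sG)\mid Y\}\big|\le L\Lambda/\sqrt n.\tag{9}$$

*Step 2: $v$ not small.* Let $\gamma=n^{-1/9}$. Let $\chi(v)$ be a fixed smooth step, rescaled to increase from 0 at $v=\gamma$ to 1 at $v=2\gamma$. Let $g$ be a similar step of width $\gamma$, located within $2\gamma$ of $z$.

Let $f$ be the bounded solution of $f'(x)-xf(x)=g(x)-Eg(Z)$, where $Z$ is standard Normal. Then $|f|,|f'|\le2$ and $|f''|\le2\sup|g'|$ (Chen, Goldstein and Shao, 2011, Lemma 2.4). On each of the half-lines $|x|>z+1$, $f$ is a bounded multiple of Mills' ratio at $|x|$, whose first two derivatives are $O(x^{-2})$. Consequently
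$$G(s,v)=\chi(v)v^{-1/2}f(s/\sqrt v)$$
has $L=O(\gamma^{-7/2})$. It satisfies $v\,\partial_sG-sG=\chi(v)\{g(s/\sqrt v)-Eg(Z)\}$. Bound an indicator above and below by such steps $g$ and apply (9). Since $\gamma^{-7/2}n^{-1/2}=\gamma$, we obtain
$$E\,\big|E\big[1_{\mathcal E}\chi(v)\big(1\{s>(z\pm\gamma)\sqrt v\}-\alpha\big)\mid Y\big]\big|\le\Lambda\gamma.\tag{10}$$

*Step 3: $v$ small or negative.* Apply (9) to $G=\{1-\chi(v/2)\}\tanh s$. Here $L=O(\gamma^{-2})$, $v\,\partial_sG\le4\gamma$ and $sG\ge0$. For $\mathcal B=\{v\le2\gamma,\ |s|\ge z\sqrt{v_0}\}$, Markov's inequality gives
$$\Pr(\mathcal E\cap\mathcal B)\le\Lambda\gamma.\tag{11}$$

*Step 4: conclusion.* Work on $\mathcal E$. If $W>z$, then $s>z\sqrt{v_0}$, and (8) gives $s>z\sqrt v-\Lambda/\sqrt n$ whenever $v\ge0$. Since $\Lambda/\sqrt{n\gamma}\le\gamma$,
$$1\{W>z\}\le\chi(v)1\{s>(z-\gamma)\sqrt v\}+1_{\mathcal B}.$$
With (10) and (11), this proves (6). In the same way, (8) gives
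$$1\{W>z\}\ge\chi(v)1\{s>(z+\gamma)\sqrt v\}-1\{\hat v<v_0\},\qquad 1-\chi(v)\le1\{\hat v<v_0\}+1_{\mathcal B}.$$
These prove (7). Replacing $h$ by $1-h$ gives the other tail. ∎

### 8.2 Proof of Corollary 1

Apply Theorem 2 with arbitrarily large fixed $z$. It shows that the weighted means of $\eta(\cdot,\beta_0)$ and $\partial_\beta\eta(\cdot,\beta_0)$ differ from $0$ and $H$ by $O_P(n^{-1/3})$. The weighted mean of the second derivative is bounded.

The inverse function theorem now gives the root and shows that $\hat\beta-\beta_0$ is the weighted mean of $-H^{-1}\eta(\cdot,\beta_0)$ plus $O_P(n^{-2/3})$. The remainder is negligible because $\mathrm{se}\ge n^{-1/2-o(1)}$ on $\mathcal E$. Estimating $H$ and $\beta_0$ changes $\hat v$ by $O_P(\Lambda n^{-1/3})$, by polarization. Apply Theorem 2 to the relevant coordinate of $-H^{-1}\eta(\cdot,\beta_0)$, which is allowed because analysts may use $P$. ∎

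### 8.3 Two lemmas for smooth likelihoods

**Lemma 1.** *Suppose that $|\log w_D|\le\log\Lambda$ for $|D|\le2$. Suppose also that there are symmetric arrays $B$ and $C$, with $\|B\|\le\Lambda$ and $\|C\|\le\Lambda/\sqrt n$, such that for distinct indices*
$$w_{ij}=w_iw_je^{B_{ij}},\qquad w_{ijl}=w_iw_jw_l\,e^{B_{ij}+B_{il}+B_{jl}+C_{ijl}}.$$
*Then (4) and (5) hold.*

*Proof.* Condition (4) is immediate. Put $a_i=w_iu_i$, $\rho_{ij}=e^{B_{ij}}$ for $i\ne j$, $\rho_{ii}=0$, and $M=\mathbf{11}'-\rho$. The entries of $a$ and $\rho$ are $O(\Lambda)$. Off the diagonal, $M_{ij}=-B_{ij}+O(\Lambda B_{ij}^2)$. Bounding the remainder by its absolute row sums gives $\|M\|\le\Lambda$. Since $S-S^{(i)}=(Ma)_i$, the part of (5) concerning $S$ follows.

Write $\circ$ for the entrywise product, $M_i$ for row $i$ of $M$, and $b_i=a-a\circ M_i$. From the definitions,
$$V=a'Ma,\qquad V^{(i)}=b_i'Mb_i-T_i,\qquad T_i=\sum_{j,l}b_{ij}b_{il}\rho_{jl}(e^{C_{ijl}}-1).$$
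First,
$$a'Ma-b_i'Mb_i=2\{M(a\circ Ma)\}_i+O(\Lambda),$$
and this vector has norm at most $\Lambda\sqrt n$.

It remains to bound $(T_i)$. Let $C_i$ be the matrix $(C_{ijl})_{jl}$, and for a unit vector $t$ let $C_t=\sum_it_iC_i$. Then $\|C_t\|\le\Lambda/\sqrt n$. If the entries of $x$ are $O(\Lambda)$, then $|C_tx|\le\Lambda$, and each entry of $(C_t\circ M)x$ is $O(\Lambda/\sqrt n)$ by Cauchy–Schwarz. Hence
$$|(C_t\circ\rho)x|\le\Lambda .$$
We also have $\sum_{j,l}C_{ijl}^2\le\Lambda$ and $|b_i-a|\le\Lambda$. It follows that
$$T_i=b_i'(C_i\circ\rho)b_i+O(\Lambda)=a'(C_i\circ\rho)a+O(\Lambda).$$
Finally, $|a'(C_t\circ\rho)a|\le\Lambda\sqrt n$ for every unit $t$. Thus $\sum_iT_i^2\le\Lambda n$. ∎

**Lemma 2.** *Suppose that, for some vectors $\xi_i$,*
$$\log w_D=n\Big\{F\Big(\sum_{i\in D}\xi_i\Big)-F(0)\Big\}\qquad(|D|\le3).$$
*Let the derivatives of $F$ of orders 2 to 6 have norm at most $\Gamma$ on the ball of radius $3\max|\xi_i|$. Put $\beta_1=\sup_{|t|=1}|\sum_it_i\xi_i|$ and $\beta_2=\sqrt n\max|\xi_i|^2$. Then the representation in Lemma 1 holds with*
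$$\big\|B-\big(n\nabla^2F(0)[\xi_i,\xi_j]\big)_{ij}\big\|\le n\Gamma(2\beta_1\beta_2+\beta_2^2),\qquad\|C\|\le n\Gamma(\beta_1+\beta_2)^3 .$$

*Proof.* Let $\Delta_iF(x)=F(x+\xi_i)-F(x)$. Take $B_{ij}=n\Delta_i\Delta_jF(0)$ and $C_{ijl}=n\Delta_i\Delta_j\Delta_lF(0)$, including repeated indices. For a unit vector $t$, Taylor's formula gives
$$\sum_it_i\Delta_iF(x)=\nabla F(x)\Big[\sum_it_i\xi_i\Big]+\sum_it_i\int_0^1(1-r)\nabla^2F(x+r\xi_i)[\xi_i,\xi_i]\,dr .$$
The direction in the first term has length at most $\beta_1$, and $\sum_i|t_i||\xi_i|^2\le\beta_2$. Compose two or three such operators and bound each resulting term. ∎

### 8.4 Proof of Theorem 3

**Part (a).** Given $(X,Y)$, the donors $J_1,\dots,J_m$ are independent, with
$$\Pr(J_t=i\mid X,Y)=r_{ti}\propto\kappa(Y_t\mid X_i).$$
Write $\langle\cdot\rangle$, $\operatorname{Var}$ and $\operatorname{Cov}$ for moments under this law. Let $Z_i$ indicate that record $i$ is never a donor, and let $b_j=\{n/(n-j)\}^m$. Then
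$$w_D=b_{|D|}\prod_t\Big(1-\sum_{i\in D}r_{ti}\Big)=b_{|D|}\Big\langle\prod_{i\in D}Z_i\Big\rangle .$$
With $F=\sum_iu_iZ_i$ and $F_2=\sum_iu_i^2Z_i$, this gives
$$S=b_1\langle F\rangle,\qquad V=b_2\{\langle F_2\rangle-\operatorname{Var}F\}+(b_1^2-b_2)\langle F\rangle^2 .$$

For any independent donors and $l\ne j$, telescoping the difference of two products gives
$$0\le-\operatorname{Cov}(Z_j,Z_l)\le\sum_tr_{tj}r_{tl}\prod_{t'\ne t}(1-r_{t'j}).$$
Summed over $l$, the right side is at most the probability that $j$ is a donor exactly once. Hence $|\operatorname{Cov}(F,Z_j)|\le2$ and $\operatorname{Var}F\le2n$.

We claim that changing the law of one donor $J$ by $\tau$ in total variation changes $\langle F\rangle$, $\langle F_2\rangle$ and $\operatorname{Var}F$ by $O(\tau)$. Let $F^*$ and $Z_j^*$ be calculated without that donor. Then $F=F^*-u_JZ_J^*$, and similarly for $F_2$, which proves the claim for the two means. Also,
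$$\operatorname{Var}F=\operatorname{Var}F^*-2\sum_j\Pr(J=j)u_j\operatorname{Cov}(F^*,Z_j^*)+\operatorname{Var}(u_JZ_J^*).$$
The covariance bound proves the claim for the variance.

If $w_i>0$, deleting record $i$ conditions every donor to differ from $i$. This changes the law of $J_t$ by $r_{ti}$. It also removes the now constant terms $u_i$ and $u_i^2$ from $F$ and $F_2$, and replaces $n$ by $n-1$ in $b_1$ and $b_2$.

Since $m=o(n\log n)$, we have $b_1,b_2\le\Lambda$ and $|b_1^2-b_2|\le\Lambda/n$. Replacing $n$ by $n-1$ changes $b_1$ and $b_2$ by $O(\Lambda/n)$, and changes $b_1^2-b_2$ by $O(\Lambda/n^2)$. Therefore
$$|S-S^{(i)}|+|V-V^{(i)}|\le\Lambda(1+R_i),\qquad R_i=\sum_tr_{ti}.$$
Now $R_i$ is a conditional expectation of a Binomial$(m,1/n)$ variable. Jensen's inequality gives $Ee^{R_i}\le e^{2m/n}$, so $\max R_i\le2m/n+3\log n$ with probability at least $1-n^{-2}$. This proves (5).

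For (4), first note that $w_i\le b_1$. Unconditionally, $\sum_iZ_i$ has mean $n/b_1$. By the bounded differences inequality, it is below half its mean with probability at most $\exp(-n^{1-o(1)})$. By Markov's inequality, $\sum_iw_i=b_1\langle\sum_iZ_i\rangle\ge n/4$ except on an event of at most twice that probability. Finally, (2) gives $\Pr_{-i}(\mathcal E^c)\le b_1\Pr(\mathcal E^c)$.

**Part (b).** Fix $X$ satisfying (A1)–(A3). For $t\in\mathbb R^n$ define
$$\Psi(t,\theta)=n^{-1}\sum_i(1-\sqrt n\,t_i)\nabla l(X_i,\theta).$$
Use (A1), (A2) and $\sum|t_i|\le\sqrt n|t|$. For $|t|\le1$ and $|\theta-\hat\theta|\le1/K$, they bound all derivatives of $\Psi$ of orders 1 to 6 by $\Lambda$. On a smaller neighbourhood, depending only on $K$, they give $\partial_\theta\Psi\preceq-I/(2K)$.

Since $|\Psi(t,\hat\theta)|\le\Lambda|t|$, for $|t|\le4/\sqrt n$ there is a root $\theta(t)$ within $2K|\Psi(t,\hat\theta)|$ of $\hat\theta$. Implicit differentiation bounds its first six derivatives by $\Lambda$.

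Let $\xi_i$ be the $i$th coordinate vector divided by $\sqrt n$. By concavity, $\theta_D=\theta(\sum_{i\in D}\xi_i)$ is the unique maximum likelihood estimate from $X_{-D}$ when $|D|\le3$. Moreover,
$$|\theta_D-\hat\theta|\le\delta:=6K\max|\psi_i|/n,\qquad m\delta^2=O(\varepsilon^2),\qquad\delta\le\Lambda/\sqrt n .$$

Let $\theta^\circ$ be the parameter generating $Y$, which is $\hat\theta$ under $\Pr$ and $\theta_{\{i\}}$ under $\Pr_{-i}$. Put $\Xi(\theta)=\sum_{j=1}^m\nabla l(Y_j,\theta)$. The density $f(\cdot\mid\theta^\circ+d)$ integrates to one, so (A1) implies
$$E\exp\{d'\Xi(\theta^\circ)\}\le\exp(mK|d|^2/2)\qquad\text{for }|d|\le1/(2K).$$
Each unit projection of $\Xi(\theta^\circ)$ is therefore $O(\sqrt{mx}+x)$ with probability at least $1-2e^{-x}$. Also, $|\Xi(\hat\theta)-\Xi(\theta^\circ)|\le Km\delta$.

Apply the tail bound to the directions $\theta_D-\hat\theta$, $|D|\le2$, with $x=4\log n$. Apply it also to a $1/2$-net of the unit sphere, of size at most $5^k$, with $x=2k+\log n$. With probability $1-O(1/n)$ under each law,
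$$\max_{|D|\le2}|\log w_D|=O(\varepsilon\sqrt{\log n}+\varepsilon^2+\delta\log n)=o(\log n),$$
$$|\Xi(\hat\theta)|=O\big\{\sqrt{m(k+\log n)}+k+\log n+m\delta\big\}\le\Lambda n .$$
On this event, the chain rule shows that $F(t)=n^{-1}\sum_jl(Y_j,\theta(t))$ satisfies Lemma 2 with $\Gamma=\Lambda$ and $\beta_1=\beta_2=n^{-1/2}$. Thus $\|B\|\le\Lambda$ and $\|C\|\le\Lambda/\sqrt n$, and Lemma 1 applies.

**Part (c).** Stack the vectors $\phi_t(X_i)$ into $\phi_i$ and the noise into $\zeta$. Then
$$\log w_D=-\zeta'\sum_{i\in D}\phi_i-\tfrac12\Big|\sum_{i\in D}\phi_i\Big|^2,$$
so we may take $B_{ij}=-\phi_i'\phi_j$ and $C=0$. Conditioning successively on the history gives $E\exp(r\zeta'\phi_i)\le\exp(r^2\varepsilon^2/2)$ for every real $r$. Hence $Ew_i^2\le\Lambda$, and the hypotheses of Lemma 1 hold with probability $1-O(n^{-3})$. By (2) and Cauchy–Schwarz, they fail under $\Pr_{-i}$ with probability at most $\Lambda n^{-3/2}$. ∎

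### 8.5 Proof of Corollary 2

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012). If $x_i\in\mathbb R^k$ are independent and identically distributed, with $|x_i|^2\le L$ and $\|Ex_ix_i'\|=O(1)$, then with probability $1-O(n^{-2})$,
$$\Big\|n^{-1}\sum_ix_ix_i'-Ex_1x_1'\Big\|=O(\sqrt\omega+\omega),\qquad\omega=L\log(nk)/n.\tag{12}$$

Standardize the data by the sample mean and covariance, obtaining $z_i$. Use natural parameters $(b,\Theta)$ about the standard Normal, with squared norm $|b|^2+\operatorname{tr}\Theta^2$. The log normalizing constant is
$$-\tfrac12\log\det(I-2\Theta)+\tfrac12b'(I-2\Theta)^{-1}b .$$
Its Hessian at zero is at least $I$. Its derivatives of orders 2 to 7 are bounded on the ball of radius $1/4$, independently of $p$. This gives (A1).

Truncate the population-standardized records at $|x|^2\le C(p+\log n)$. With probability $1-O(1/n)$ no record is affected. Fourth moments of unit projections are bounded, so the second moment matrix of $(1,x)$ changes by $o(1)$.

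Applying (12) to $(1,x)$ shows that the sample mean is $o(1)$ and the sample covariance is $I+o(1)$. Applying it to $(x,xx'-I)$ bounds the sample variance of $b'x+x'\Theta x$ by $O(\log^2n)(|b|^2+\operatorname{tr}\Theta^2)$. Changing from $x$ to $z$ alters this norm on the coefficients by a bounded factor. Since $\psi_i=(z_i,z_iz_i'-I)$, (A2) follows. Finally, $\varepsilon^2=O\{(p+\log n)^2/n\}=o(\log n)$, which is (A3). ∎

## 9 Appendix II: Efficiency and Impossibility

### 9.1 Proof of Theorem 4

Write $\bar\phi$ and $\bar\phi_Y$ for the original and synthetic means of $\phi$. Use coordinatewise exponential tail bounds, and (12) after truncation. With probability $1-O(n^{-2})$,
$$\max_i|\phi(X_i)|^2=O(k\log^2n),\qquad|\bar\phi|=o(1),\qquad\Big\|n^{-1}\sum_i\phi(X_i)\phi(X_i)'-P\phi\phi'\Big\|=o(1).$$
The inverse $\theta(\mu)$ of $\nabla A$ has six bounded derivatives on a fixed ball about zero. Thus $\hat\theta=\theta(\bar\phi)=o(1)$, and (A1)–(A3) hold with $\psi_i=\phi(X_i)-\bar\phi$. On the event constructed in Section 8.4(b), $\max|w_i-1|=o(1)$ and $|\bar\phi_Y-\bar\phi|=o(1)$.

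**Part (a).** Let $\ell(\mu)=\theta(\mu)'\bar\phi_Y-A(\theta(\mu))$. Apply Lemma 2 with
$$\xi_i=(\psi_i,1)/n,\qquad F(x,r)=(m/n)\,\ell\{\bar\phi-x/(1-r)\}.$$
Here $\Gamma=O(1)$, $\beta_1=O(n^{-1/2})$ and $\beta_2=o(n^{-1/2})$. Since $\nabla\ell(\mu)=\nabla\theta(\mu)(\bar\phi_Y-\mu)$, at $\bar\phi$ we have $\nabla\ell=o(1)$ and $\nabla^2\ell=-I+o(1)$. It follows that, in operator norm,
$$B=-(\lambda/n)(\psi_i'\psi_j)_{ij}+o(1).$$
Every row of this matrix has norm $o(1)$. The matrix $M$ in the proof of Lemma 1 is therefore $I+(\lambda/n)(\psi_i'\psi_j)_{ij}+o(1)$. Because the weights tend uniformly to one, the formula for $\hat V/n$ follows.

Theorem 2, applied to $h$ and $h^2$, shows that $\hat\sigma^2-\operatorname{Var}_Ph\to0$ in probability. If $\operatorname{Var}_Ph\ge2v_0$, then $\Pr(\hat V<nv_0)\to0$, and (7) gives exact coverage.

**Part (b).** The numbers $\sigma$ are bounded above and away from zero, so we may pass to a subsequence on which they converge. For nonrandom $h$ we have $E|\hat c-c|^2=O(k/n)$. By part (a) and Theorem 2, $\sqrt n\,\mathrm{se}\to\sigma$ in probability and $W$ is asymptotically standard Normal. Our limit therefore attains the stated value.

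Let $\mathcal L=dP_t^n/dP^n$. Since $g$ has uniformly exponential tails, $E\mathcal L^2=O(1)$ and $\log\mathcal L$ is tight. By Cauchy–Schwarz, (A1)–(A3) hold under $P_t$ with probability $1-O(1/n)$, so our limit is conditionally valid there. Since $\operatorname{Cov}_P(g,h)=\sigma^2$,
$$Q_t:=P_th=Q+t\sigma^2/\sqrt n+O(1/n).$$

For the bound, consider
$$T=n^{-1/2}\sum_ig(X_i)-\lambda\sqrt n\,c'\bar\phi_Y=\sqrt n(\bar h-Q)-\lambda\sqrt n\,c'(\bar\phi_Y-\bar\phi).$$
Given $X$ in the event above, the last term is a centred sum of independent variables. Its variance is $\lambda|c|^2+o(1)$, and the bounds on $A$ give Lyapunov's condition. Hence $T$ converges in law to $N(0,\sigma^2)$ under $P$.

Put $Z=\exp(tT-t^2\sigma^2/2)$. Then $\mathcal L=ZN$, where $N>0$ is a function of $Y$ alone and $\log N$ is tight. Let $\varphi=1\{U<Q_t\}$. By Bayes' formula, conditional validity at $P_t$ says that, under $P$,
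$$E\big[N\,\{E((\varphi-\alpha)Z\mid Y)\}_+\big]\to0 .$$
Fix $\nu>0$ and let $\mathcal A=\{N\ge\nu\}$. The last display gives $E(1_{\mathcal A}\varphi Z)\le\alpha E(1_{\mathcal A}Z)+o(1)$. The variables $1_{\mathcal A}Z\le\mathcal L/\nu$ are uniformly integrable, and $Z$ converges in law to a variable of mean one. Thus $E(1_{\mathcal A}\varphi Z)\le\alpha+o(1)$.

For every $b>0$ we have $\varphi\le(1-bZ)_++b\varphi Z$. Therefore
$$E\varphi\le\Pr(\mathcal A^c)+E(1-bZ)_++b\alpha+o(1).$$
Let $n\to\infty$ and then $\nu\to0$. The Neyman–Pearson choice $b=\exp(tz\sigma-t^2\sigma^2/2)$ makes the limiting bound equal to $\Phi(t\sigma-z)$. Let $t$ decrease to $d/\sigma$. ∎

### 9.2 Proof of Theorem 5

**Part (a).** The argument identifies the sampled records and then chooses a function that behaves differently on the rest of the population. This strategy is due to Hardt and Ullman (2014). The identification rule for the Normal release is an inner-product test, as in Dwork et al. (2015b).

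Draw $N=n^3$ independent uniform points of $\{-1,1\}^k$, and let $P$ be their empirical distribution. With probability $1-o(1)$ these points are distinct, none is sampled twice, and $\|Pxx'\|\le2$ by (12).

An analyst who knows $P$ can identify the sample with probability $1-o(1)$. Under resampling, some original record is absent from $Y$ with probability at most $ne^{-m/n}\le1/n$. Under Normal synthesis, declare a population point $x$ sampled if $nx'\bar Y>k/2$. Given distinct sample indices, $nx'\bar Y-k1\{x\text{ sampled}\}$ is centred and sub-Gaussian with variance factor $2nk$. The probability of any error is at most $Ne^{-k/(16n)}\le1/n$.

Draw a fair bit $b$ and a uniformly random function $h_0:\{-1,1\}^k\to\{0,1\}$. The analyst sets $h=b$ on the population points declared unsampled, and $h=h_0$ elsewhere. When identification succeeds, $|Q-b|\le n^{-2}$.

Consider the version of $h$ that uses the true sample indices. It equals $h$ with probability $1-o(1)$. Given those indices and $(X,Y,b)$, it is obtained from $h_0$ by overwriting at most $N$ independent uniform positions with $b$. After one overwrite, the likelihood ratio to the uniform law is twice the fraction of values equal to $b$. One overwrite therefore moves the uniform law by at most $2^{-k/2}$ in total variation. By contraction and the triangle inequality, $N$ overwrites move it by at most $N2^{-k/2}=o(1)$.

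The laws of $(X,Y,h)$ for $b=0$ and $b=1$ thus differ by $o(1)$. The reported interval must meet each of $[0,n^{-2}]$ and $[1-n^{-2},1]$ with probability at least $1-\alpha-o(1)$. It meets both with probability at least $1-2\alpha-o(1)$. This holds on average over the construction, and hence for some admissible population and analyst.

**Part (b).** Let $n$ be even and put $\eta=\epsilon/8$. Let each record have $k$ independent coordinates in $\{-1,1\}$ with means $b_j\tanh\eta$, where the $b_j$ are independent fair signs. Write $T_j$ for the sample total of coordinate $j$. Release an index $J$ with probability proportional to $\exp(-\epsilon|T_j|/4)$. This is the exponential mechanism (McSherry and Talwar, 2007), and it is $\epsilon$-differentially private.

The analyst takes $h(x)=(1+x_J)/2$. As $k\to\infty$ with $n$ fixed, the law of large numbers shows that the probability of $T_J=t$ becomes proportional to
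$$\binom{n}{(n+t)/2}\cosh(\eta t)\,e^{-\epsilon|t|/4}.$$
The ratio of this expression to its value at zero is at most $e^{-\epsilon|t|/8}$. For $k=k(n)$ sufficiently large, $\Pr(T_J=0)$ is therefore bounded below by a positive constant depending only on $\epsilon$. On that event, the two values $(1\pm\tanh\eta)/2$ of $Q$ are equally likely given $(X,J)$. Every estimator consequently errs by at least $(\tanh\eta)/2$ with probability bounded away from zero. ∎
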